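\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\var}{\mathrm{var}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\rand}{P^{\mathrm{rand}}}
\newcommand{\strat}{P^{\mathrm{strat}}}

\begin{document}

\title{A note on scanning any number of Markov kernels:\\
efficient estimators, Peskun's order and reflection positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating two reversible Markov kernels is never worse than choosing
between them at random, and it respects Peskun's order. Both facts fail
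for ergodic averages along longer cycles. We show that both hold for
every geometrically ergodic cycle, of any length, once the average is
replaced by an efficient estimator computed from the same output. For the
ergodic average itself we determine all the stationary scans that respect
Peskun's order: they are the reflection positive ones. We also identify
the best such scan, and show that a cycle of $k$ positive kernels respects
the order up to the sharp factor $1/\sin^2(\pi/k)$.
\end{abstract}

\noindent\textbf{\textit{Keywords}}: Markov chain Monte Carlo, Peskun
order, deterministic scan, random scan, efficient estimation, reflection
positivity.

\section{Introduction}

Anyone who builds a Markov chain Monte Carlo algorithm out of several
updates soon meets two questions. In which order should the updates be
applied? Does improving one of them improve the algorithm? To make them
precise, fix a probability $\pi$ on $(\mathsf X,\mathcal X)$ and a family
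$\Pf=\{\Pi_1,\dots,\Pi_k\}$ of $k\ge2$ Markov kernels, $\pi$-reversible
unless stated otherwise. A \emph{scan} is a deterministic or random
sequence of labels $J_t\in\{1,\dots,k\}$, chosen without looking at the
states. Given the scan, $X_0\sim\pi$ and
$X_t\sim\Pi_{J_t}(X_{t-1},\cdot)$. The integral $\pi(f)$ is usually
estimated by the ergodic average
\[
S_M(f)=\frac1M\sum_{t=1}^M f(X_t),
\]
whose asymptotic variance is $\lim_M M\var(S_M(f))$. We denote this limit
by $\var(f,\rand)$ for the random scan, whose labels are independent and
uniform, and by $\var(f,\strat)$ for the cycle $1,\dots,k,1,\dots,k,\dots$
The kernel of the random scan is $\rand=k^{-1}\sum_i\Pi_i$. We write
$\Pi\preceq\check\Pi$, and regard $\Pi$ as the better kernel, if
$\pi(g\,\Pi g)\le\pi(g\,\check\Pi g)$ for all square integrable $g$. This
is the case when $\Pi$ dominates $\check\Pi$ off the diagonal
\cite{peskun,tierney}.

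For $k=2$ both questions are settled. Andrieu \cite{andrieu} proved that
$\var(f,\strat)\le\var(f,\rand)$, and Maire, Douc and Olsson \cite{mdo}
that improving either kernel cannot increase $\var(f,\strat)$. Andrieu
asked what happens for $k\ge3$, and extended the second result to the
central kernels of two palindromic cycles; the difficulty is discussed
again in \cite{al}. Taken literally, both statements are false for every
$k\ge3$ (Remark~\ref{rem:unbounded}). The general comparisons that we know
of concern Gibbs and related updates and lose factors polynomial in $k$
\cite{gm,kjq,kwon}.

We give two answers, valid for every $k$. The first is that the fault lies
with the ergodic average. Among the estimators $\sum_tf_t(X_t)$ with
$\sum_tf_t=f$, the least variance along any deterministic scan is exactly
\begin{equation}\label{eq:intro}
\Bigl\langle f,\Bigl(I+\sum_{t=1}^M
\frac{I-\Pi_{J_t}}{I+\Pi_{J_t}}\Bigr)^{-1}f\Bigr\rangle
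\end{equation}
for centred $f$, with a variational interpretation when some $I+\Pi_i$ is
not invertible (Theorem~\ref{thm:finite}). This quantity does not depend
on the order of the updates, cannot be reduced by randomising the scan,
and is monotone in each kernel. Along a geometrically ergodic cycle it is
attained asymptotically by an estimator that uses no knowledge of $\pi$ or
$\Pf$ and no further simulation (Theorem~\ref{thm:adaptive}). The case
$k=2$ is special because the ergodic average is then already efficient.

The second answer concerns the ergodic average. A stationary scan respects
Peskun's order if and only if it is reflection positive
(Theorem~\ref{thm:class}). It follows that Andrieu's palindromes are the
only periodic examples. For $k\ge3$ the order is violated by every scan
that uses each kernel at bounded intervals, including sweeps in a fresh
random order. For positive kernels the best reflection positive scan, on
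average over labellings, is the one that merely avoids immediate
repetitions (Theorem~\ref{thm:best}), and the theorem of \cite{mdo}
extends to cycles with the sharp factor $1/\sin^2(\pi/k)$
(Theorem~\ref{thm:sharp}).

The closest precedent for the first answer is due to Greenwood, McKeague
and Wefelmeyer \cite{gmw}, who computed asymptotic information bounds for
Gibbs samplers under both scans. Formula \eqref{eq:intro} covers general
kernels and finite runs. Our estimator regresses on a growing number of
constraints expressing the equality of marginal laws, a device used for
independent pairs in \cite{ps}. Unlike the control variates of
\cite{dk,bzc}, it needs no conditional expectations. For the second
answer, reflection positivity and the associated transfer operator come
from statistical mechanics \cite{fils}. The algebraic core of
Theorem~\ref{thm:class} is the criterion of Pascoe and Tully-Doyle
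\cite{ptd} for the monotonicity of a noncommutative power series. We give
a direct proof which produces Markov kernels ordered in Peskun's original
sense.

\section{Efficient estimation along a scan}\label{sec:eff}

Let $\ip\cdot\cdot$ and $\|\cdot\|$ be the inner product and norm of
$L^2(\pi)$, and let $L^2_0$ be the subspace of centred functions. We write
$\avg$ for $k^{-1}\sum_{i=1}^k$. In this section the kernels need only
leave $\pi$ invariant, except where reversibility is mentioned. Define the
nonnegative quadratic forms
\[
D_i(a)=\|a\|^2-\|\Pi_ia\|^2 .
\]

An \emph{additive estimator} of $\pi(f)$ is a sum $\sum_{t=0}^Mf_t(X_t)$,
where the $f_t\in L^2(\pi)$ may depend on $J_1,\dots,J_M$ and satisfy
$\sum_tf_t=f$. It is unbiased given the scan. Ergodic, weighted and
thinned averages are of this form. In computing variances we may, and do,
centre all the functions.

\begin{lem}\label{lem:mart}
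Fix labels $j_1,\dots,j_M$. The relations $a_M=f_M$ and
$a_t=f_t+\Pi_{j_{t+1}}a_{t+1}$, $0\le t<M$, define a bijection
$(f_t)\mapsto(a_t)$ of $(L^2_0)^{M+1}$, and
\[
\sum_{t=0}^Mf_t=a_0+\sum_{t=1}^M(I-\Pi_{j_t})a_t,\qquad
\var\Bigl(\sum_{t=0}^Mf_t(X_t)\Bigr)=\|a_0\|^2+\sum_{t=1}^MD_{j_t}(a_t).
\]
\end{lem}

\begin{proof}
The system is triangular. Substituting $f_t=a_t-\Pi_{j_{t+1}}a_{t+1}$
gives the first identity, and also
\[
\sum_{t=0}^Mf_t(X_t)=a_0(X_0)+
\sum_{t=1}^M\bigl\{a_t(X_t)-\Pi_{j_t}a_t(X_{t-1})\bigr\}.
\]
The terms in braces are martingale differences with variances
$D_{j_t}(a_t)$.
\end{proof}

In the new variables the order of the labels has disappeared. For
$f\in L^2_0$ and $n\in[0,\infty)^k$ let
\begin{equation}\label{eq:v}
v(f;n)=\inf_{a_1,\dots,a_k\in L^2_0}
\Bigl\{\Bigl\|f-\sum_in_i(I-\Pi_i)a_i\Bigr\|^2+\sum_in_iD_i(a_i)\Bigr\}.
\end{equation}
Quantities attached to a second family $\check\Pf$ carry a check.

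\begin{thm}\label{thm:finite}
Let $f\in L^2_0$. For a given scan put $n_i=\E\,\#\{1\le t\le M:J_t=i\}$.
\begin{enumerate}
\item Every additive estimator has variance at least $v(f;n)$. If the scan
is deterministic, the infimum of these variances equals $v(f;n)$.
\item If all the kernels are reversible and $\Pi_i\preceq\check\Pi_i$ for
every $i$, then $v(f;n)\le\check v(f;n)$.
\item If the $\Pi_i$ are reversible and the $I+\Pi_i$ are invertible, then
\[
v(f;n)=\Bigl\langle f,\Bigl(I+\sum_in_iK_i\Bigr)^{-1}f\Bigr\rangle,
\qquad K_i=(I-\Pi_i)(I+\Pi_i)^{-1}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
1. Apply Lemma~\ref{lem:mart} conditionally on the scan. For $n_i>0$ set
$\bar a_i=n_i^{-1}\E\sum_{t:J_t=i}a_t$. Then
$\E a_0=f-\sum_in_i(I-\Pi_i)\bar a_i$, and by Jensen's inequality the
variance is at least $\|\E a_0\|^2+\sum_in_iD_i(\bar a_i)\ge v(f;n)$.
Conversely, let the scan be deterministic and let $\bar a_1,\dots,\bar a_k$
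be arbitrary. Taking $a_t=\bar a_{j_t}$ for $t\ge1$ and
$a_0=f-\sum_in_i(I-\Pi_i)\bar a_i$ gives an additive estimator whose
variance is the expression in braces in \eqref{eq:v}.

2. Drop the index $i$. Fix $\check a\in L^2_0$ and put
$u=(I-\check\Pi)\check a$. It suffices to show that
$a_\lambda=(I-\lambda\Pi)^{-1}u$ satisfies $(I-\Pi)a_\lambda\to u$ and
$\limsup D(a_\lambda)\le\check D(\check a)$ as $\lambda\uparrow1$. Let $e$
be the spectral measure of $u$ for $\Pi$, and $\check e$ that of
$\check a$ for $\check\Pi$. Since
$(I-\lambda\Pi)^{-1}\preceq(I-\lambda\check\Pi)^{-1}$,
\[
\int\frac{1+\lambda x}{1-\lambda x}\,e(\mathrm dx)\le
\int\frac{1+\lambda x}{1-\lambda x}(1-x)^2\,\check e(\mathrm dx).
\]
On $[-1,1]$ we have $0\le(1-x)/(1-\lambda x)\le2/(1+\lambda)$. Fatou's
lemma and bounded convergence therefore give
$\int(1+x)(1-x)^{-1}e(\mathrm dx)\le\check D(\check a)$. In particular
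$e(\{1\})=0$, so that $(I-\Pi)a_\lambda\to u$. Finally
\[
D(a_\lambda)=\int\frac{1-x^2}{(1-\lambda x)^2}\,e(\mathrm dx)
\le\frac4{(1+\lambda)^2}\check D(\check a).
\]

3. Let $g=(I+\sum_in_iK_i)^{-1}f$ and $a_i=(I+\Pi_i)^{-1}g$. Then
$f-\sum_in_i(I-\Pi_i)a_i=g$ and $(I-\Pi_i)g=(I-\Pi_i^2)a_i$. These are the
first order conditions of the convex problem \eqref{eq:v}, whose value is
thus $\|g\|^2+\sum_in_i\ip g{K_ig}=\ip fg$.
\end{proof}

\begin{rem}
Nothing is lost by considering only additive estimators. Suppose for
simplicity that $\mathsf X$ is finite and that the kernels are reversible
with positive entries. With $g,a_i$ as in the last proof, put
\[
\pi^\epsilon=(1+\epsilon g)\pi,\qquad
\pi^\epsilon(x)\Pi^\epsilon_i(x,y)
=\pi(x)\Pi_i(x,y)\{1+\epsilon a_i(x)+\epsilon a_i(y)\}.
\]
For small $\epsilon$ each $\Pi_i^\epsilon$ is a $\pi^\epsilon$-reversible
Markov kernel. The score at $\epsilon=0$ is
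$g(X_0)+\sum_t\{a_{J_t}(X_t)-\Pi_{J_t}a_{J_t}(X_{t-1})\}$. Its variance
and $\partial_\epsilon\pi^\epsilon(f)$ both equal $v(f;n)$. By the
Cram\'er--Rao inequality, any estimator that is unbiased for all targets
and all reversible families has variance at least $v(f;n)$.
\end{rem}

The optimal functions $f_t$ depend on the kernels, so it remains to attain
the bound without knowing them. For the rest of the section the scan is
the cycle, indices are read modulo $k$, and $M$ is a multiple of $k$. We
assume geometric ergodicity in the following form:
\begin{equation}\tag{A}\label{eq:A}
R=\Pi_1\Pi_2\cdots\Pi_k\text{ has spectral radius less than one on }L^2_0.
\end{equation}
For $\varphi=(\varphi_1,\dots,\varphi_k)$ let
$S_M(\varphi)=M^{-1}\sum_{t=1}^M\varphi_t(X_t)$ and
$\|\varphi\|=\max_i\|\varphi_i\|$. The ergodic average corresponds to
$\bar f=(f,\dots,f)$. The letter $C$ denotes constants depending only on
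$\Pf$. Equation \eqref{eq:poisson} below is the Poisson equation of the
homogeneous embedding of \cite{andrieu}.

\begin{lem}\label{lem:cycle}
Assume \eqref{eq:A}. For $\varphi\in(L^2_0)^k$ the system
\begin{equation}\label{eq:poisson}
a_i=\varphi_i+\Pi_{i+1}a_{i+1},\qquad i=1,\dots,k,
\end{equation}
has a unique solution in $(L^2_0)^k$. With $\Gamma(\varphi)=\avg D_i(a_i)$,
we have $\Gamma(\varphi)\le C\|\varphi\|^2$ and
$\sqrt M\,S_M(\varphi)\Rightarrow N(0,\Gamma(\varphi))$, and the variances
converge. Moreover, for $f\in L^2_0$,
\begin{equation}\label{eq:star}
\var_*(f,\Pf):=\inf\{\Gamma(\varphi):\avg\varphi_i=f\}
=\inf\{\avg D_i(a_i):\avg(I-\Pi_i)a_i=f\}
\end{equation}
is the limit of $M\,v(f;M/k,\dots,M/k)$ as $M\to\infty$.
\end{lem}

\begin{proof}
Elimination reduces \eqref{eq:poisson} to
$(I-R)a_k=\varphi_k+\sum_{i<k}\Pi_1\cdots\Pi_i\varphi_i$. Hence
$\varphi\mapsto a$ is a bounded bijection. As in Lemma~\ref{lem:mart},
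\begin{equation}\label{eq:decomp}
MS_M(\varphi)=\sum_{t=1}^M\{a_t(X_t)-\Pi_ta_t(X_{t-1})\}
+\Pi_1a_1(X_0)-\Pi_1a_1(X_M).
\end{equation}
The martingale has variance $M\Gamma(\varphi)$, and its increments over
successive sweeps are stationary and ergodic. The martingale central limit
theorem gives the convergence in law. The equality in \eqref{eq:star}
holds because $\avg\varphi_i=\avg(I-\Pi_i)a_i$.

After rescaling the $a_i$ in \eqref{eq:v}, $Mv$ is the infimum of
$M\|r\|^2+\avg D_i(a_i)$, where $r=f-\avg(I-\Pi_i)a_i$. Thus
$Mv\le\var_*$. In the other direction, $\var_*^{1/2}$ is a seminorm
bounded by $C\|\cdot\|$, so for all $a$,
\[
\var_*(f,\Pf)\le\bigl(C\|r\|+(\avg D_i(a_i))^{1/2}\bigr)^2
\le(1+C^2/M)\bigl(M\|r\|^2+\avg D_i(a_i)\bigr).\qedhere
\]
\end{proof}

We extend $\Gamma$ and $\var_*$ to uncentred functions by centring them.
The estimator exploits the fact that the state has the same law at every
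stage of a sweep. Suppose that $\mathcal X$ is generated by a countable
algebra. For a set $B$ in this algebra and $q\in\{2,\dots,k\}$, the
corresponding \emph{contrast} $\psi$ has $\psi_q=\mathbf 1_B$,
$\psi_1=-\mathbf 1_B$ and all other components zero. Thus
$\E S_M(\psi)=0$. List the contrasts as $\psi^1,\psi^2,\dots$, with
repetitions if there are finitely many, and put $\psi^0=\bar f$. For large
$M$ let
\[
d=\lceil\log M\rceil,\qquad\ell=k\lceil M^{1/4}\rceil,\qquad
N=\lfloor M/\ell\rfloor,
\]
and form the batch means covariances
\[
\hat\Gamma_{pq}=\frac1{N\ell}\sum_{b=1}^N\Sigma_b^p\,\Sigma_b^q,\qquad
\Sigma_b^p=\sum_{t=(b-1)\ell+1}^{b\ell}\psi^p_t(X_t).
\]
With $\hat G=(\hat\Gamma_{pq})_{1\le p,q\le d}$ and
$\hat\gamma=(\hat\Gamma_{0q})_{1\le q\le d}$, define
\begin{equation}\label{eq:est}
\hat\beta=(\hat G+d^{-1}I)^{-1}\hat\gamma,\qquad
\hat S_M(f)=S_M(f)-\sum_{q=1}^d\hat\beta_qS_M(\psi^q).
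\end{equation}
This is a function of $f$, $k$ and $X_1,\dots,X_M$ alone. We can now
extend the theorems of \cite{andrieu} and \cite{mdo} to every $k$.

\begin{thm}\label{thm:adaptive}
Assume \eqref{eq:A} and that $\mathcal X$ is countably generated. For
every $f\in L^2(\pi)$,
\[
\sqrt M\bigl(\hat S_M(f)-\pi(f)\bigr)\Rightarrow
N\bigl(0,\var_*(f,\Pf)\bigr).
\]
The limiting variance has the following properties.
\begin{enumerate}
\item It is at most $\liminf_MM\var(T_M)$ for any additive estimators
$T_M$ along any scans that use each kernel $M/k$ times in expectation. In
particular
\[
\var_*(f,\Pf)\le\var(f,\rand).
\]
\item If $\Pf$ and $\check\Pf$ are reversible, both satisfy \eqref{eq:A},
and $\Pi_i\preceq\check\Pi_i$ for all $i$, then
\[
\var_*(f,\Pf)\le\var_*(f,\check\Pf).
\]
\item If the $\Pi_i$ are reversible and the $I+\Pi_i$ are invertible, then
$\var_*(f,\Pf)=\ip f{(\avg K_i)^{-1}f}$ for $f\in L^2_0$.
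\end{enumerate}
\end{thm}

The convergence is proved in the appendix. The three properties follow
from the three parts of Theorem~\ref{thm:finite} by Lemma~\ref{lem:cycle}.
For the last one, the bound $\ip f{(M^{-1}I+\avg K_i)^{-1}f}\le C\|f\|^2$
shows that $\avg K_i$ is invertible on $L^2_0$.

Gibbs updates are orthogonal projections, for which $K_i=I-\Pi_i$. In that
case, for $f\in L_0^2$,
\begin{equation}\label{eq:half}
\var_*(f,\Pf)-\|f\|^2=\tfrac12\bigl(\var(f,\rand)-\|f\|^2\bigr).
\end{equation}
The gain known for two blocks \cite{gmw} is therefore available for any
number of blocks, taken in any order.

\section{The exact scope of the ordering result of \cite{mdo}}

We return to the ergodic average and to reversible kernels. Let
$(J_t)_{t\in\mathbb Z}$ be a stationary scan in which every label has
positive probability. Periodic scans and scans made of independent sweeps
are included, by giving them a uniform random phase.

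For a word $w=w_1\cdots w_m$ in the letters $1,\dots,k$, write $|w|=m$,
let $\bar w$ be $w$ read backwards, and put
\[
\nu(w)=\mathbb P(J_1\cdots J_m=w),\qquad\Pi_w=\Pi_{w_1}\cdots\Pi_{w_m}.
\]
The empty word $\varnothing$ is allowed, with $\Pi_\varnothing=I$. For
$f\in L^2_0$ and $\lambda\in(0,1)$ the discounted asymptotic variance is
\begin{equation}\label{eq:series}
\var_\lambda(f,\Pf,\nu)=\|f\|^2+
2\sum_{|w|\ge1}\lambda^{|w|}\nu(w)\ip f{\Pi_wf}.
\end{equation}
If the series converges absolutely at $\lambda=1$, its sum is the
asymptotic variance of $S_M(f)$.

The scan is \emph{reflection positive at $i$} if
\[
\E\bigl[\mathbf 1\{J_0=i\}\,F(J_{-1},J_{-2},\dots)\,F(J_1,J_2,\dots)\bigr]\ge0
\]
for every real function $F$ of finitely many coordinates. Expanding $F$ in
indicators of initial words, this says that
\begin{equation}\label{eq:rp}
\sum_{u,v}a(u)a(v)\,\nu(\bar u\,i\,v)\ge0
\end{equation}
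for every finitely supported real function $a$ on words.

\begin{thm}\label{thm:class}
For a stationary scan and a label $i$ the following are equivalent.
\begin{enumerate}
\item[(a)] The scan is reflection positive at $i$.
\item[(b)] For every target and all families $\Pf,\check\Pf$ that differ
only in their $i$th kernels and satisfy $\Pi_i\preceq\check\Pi_i$,
\[
\var_\lambda(f,\Pf,\nu)\le\var_\lambda(f,\check\Pf,\nu)
\qquad\text{for all }f\in L^2_0,\ \lambda\in(0,1).
\]
\item[(c)] The asymptotic variances are so ordered in the special case
where $\mathsf X$ is finite, $\pi$ is uniform, all the kernels are
positive definite matrices with positive entries, and
$\Pi_i(x,y)\ge\check\Pi_i(x,y)$ for all $x\ne y$.
\end{enumerate}
\end{thm}

Kernels can be changed one at a time, so a scan respects Peskun's order in
all its kernels precisely when it is reflection positive at every label.
The proof rests on a derivative formula, in the manner of
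\cite{tierney,andrieu}.

\begin{lem}\label{lem:der}
Let $H=\check\Pi_i-\Pi_i$, and let $\Pf^s$ be $\Pf$ with $\Pi_i$ replaced
by $\Pi_i+sH$, $s\in[0,1]$. Then
\[
\frac{\partial}{\partial s}\var_\lambda(f,\Pf^s,\nu)
=2\sum_{u,v}\lambda^{|u|+|v|+1}\,\nu(\bar u\,i\,v)\,
\ip{\Pi^s_uf}{H\,\Pi^s_vf},
\]
and the series converges absolutely. This also holds at $\lambda=1$ if all
the kernels have norm less than one on $L^2_0$.
\end{lem}

\begin{proof}
Since $\sum_{|w|=m}\nu(w)=1$, we may differentiate \eqref{eq:series} term
by term. Each occurrence of $i$ in $w$ corresponds to one factorisation
$w=\bar u\,i\,v$ and contributes $\ip f{\Pi^s_{\bar u}H\Pi^s_vf}$. By
reversibility the adjoint of $\Pi^s_{\bar u}$ is $\Pi^s_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assume (a) and $H\succeq0$. For any $n$, the matrix
$\bigl(\lambda^{|u|+|v|}\ip{\Pi_u^sf}{H\Pi_v^sf}\bigr)_{|u|,|v|\le n}$ is
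positive semidefinite. It is therefore a sum of matrices of the form
$(a(u)a(v))$. By \eqref{eq:rp} the corresponding partial sum in
Lemma~\ref{lem:der} is nonnegative. Letting $n\to\infty$ and integrating
over $s$ gives (b). The kernels in (c) have norm less than one on $L^2_0$,
so (b) implies (c) on letting $\lambda\uparrow1$.

Now suppose that \eqref{eq:rp} fails for some $a$ supported on words of
length at most $n$. Let $E$ be a Euclidean space with orthonormal basis
$(e_w)_{|w|\le n}$. Define $C_je_w=e_{jw}$ for $|w|<n$ and $C_je_w=0$ for
$|w|=n$, and set
\[
A_j=3I+C_j+C_j^{\top},\qquad\text{so that}\quad I\preceq A_j\preceq5I.
\]
For $|w|\le n$ the vector $A_we_\varnothing$ is $e_w$ plus a combination
of basis vectors indexed by shorter words. These vectors therefore form a
basis of $E$. For $\epsilon\in(0,1)$ there is thus a unique $h\in E$ such
that
\[
b(w):=\epsilon^{|w|}\,h^{\top}A_we_\varnothing
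\]
equals $a(w)$ whenever $|w|\le n$. We have $h\ne0$ and
$|h|\le c\,\epsilon^{-n}$ with $c$ independent of $\epsilon$. Hence
\[
\sum_w|b(w)-a(w)|\le c\sum_{m>n}(5k)^m\epsilon^{m-n}=O(\epsilon).
\]
Let $q=\dim E+1$. Fix $\epsilon<1/(5q)$ so small that
$\sum_{u,v}b(u)b(v)\nu(\bar u\,i\,v)<0$.

Take $\mathsf X=\{1,\dots,q\}$. Choose an isometry $U$ from $E$ onto
$\mathbf 1^\perp\subset\mathbb R^q$ such that $Uh$ is proportional to
$(1,-1,0,\dots,0)^\top$, and put
\[
\Pi_j=q^{-1}\mathbf 1\mathbf 1^{\top}+\epsilon\,UA_jU^{\top},\qquad
f=Ue_\varnothing,\qquad\check\Pi_i=\Pi_i+s\,(Uh)(Uh)^{\top}.
\]
For small $s>0$ all these matrices are symmetric, stochastic and positive
definite, with positive entries. Off the diagonal, $\check\Pi_i$ differs
from $\Pi_i$ only by a smaller probability of moving between the states
$1$ and $2$. Since $\Pi_wf=\epsilon^{|w|}UA_we_\varnothing$,
Lemma~\ref{lem:der} shows that the derivative of the asymptotic variance
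at $s=0$ is
\[
\frac2q\sum_{u,v}b(u)b(v)\,\nu(\bar u\,i\,v)<0.
\]
For small $s$ the worse kernel gives a strictly smaller asymptotic
variance, and (c) fails.
\end{proof}

\begin{cor}\label{cor:examples}
\begin{enumerate}
\item A periodic scan respects the order in its $i$th kernel if and only
if its sequence of labels is symmetric about every occurrence of $i$. It
does so in all its kernels if and only if it is the alternation of two
kernels.
\item An irreducible Markov scan respects the order in all its kernels if
and only if it is reversible. Every function of a stationary reversible
Markov chain is also a scan that respects the order.
\item Let $k\ge3$, and suppose that for some $L$ every label almost surely
occurs among any $L$ consecutive updates. Then the scan violates the order
in at least one kernel. Sweeping in a fresh uniformly random order
violates it in every kernel.
\end{enumerate}
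\end{cor}

\begin{proof}
1. Let $p$ be the minimal period. For each position $s$ modulo $p$ that
carries the label $i$, let $y_s^+$ and $y_s^-$ be the sequences read
forwards and backwards from $s$. The $y_s^+$ are distinct, and the form to
be tested is $p^{-1}\sum_sF(y_s^-)F(y_s^+)$. If $y_s^-=y_s^+$ for all $s$,
it is a sum of squares. If $y_s^-\ne y_s^+$ for some $s$, it contains
$F(y_s^-)F(y_s^+)$ but not $F(y_s^+)^2$, and so takes negative values.
Finally, symmetry about $s$ and $s'$ forces $2(s-s')\equiv0$ modulo $p$,
so a period contains at most two centres.

2. For a Markov scan the past and the future are independent given
$J_0=i$. The form is then $\nu(i)\mu_i^-(F)\mu_i^+(F)$, where $\mu_i^\mp$
are their conditional laws. Adding constants to $F$ shows that it is
nonnegative if and only if $\mu_i^-=\mu_i^+$. Requiring this for all $i$
is reversibility. If $J_t$ is a function of a stationary reversible chain
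$Y_t$, conditioning on $Y_0$ turns the form into the expectation of a
square.

3. Put $\nu_{\rm s}(w)=(\nu(w)+\nu(\bar w))/2$. Under reflection
positivity at $i$, the symmetric matrix $(\nu_{\rm s}(\bar u\,i\,v))$ is
positive semidefinite, whence
$\nu_{\rm s}(iv)^2\le\nu(i)\,\nu(\bar v\,i\,v)$. If this holds for all
$i$, a word of length $m$ with $\nu_{\rm s}>0$ yields one of length $2m-1$
in the same letters. Starting from $m=2$, we find that arbitrarily long
words in at most two letters have positive probability, contrary to the
hypothesis. The last assertion follows by symmetry between the labels.
\end{proof}

The periods allowed by part 1 are the words $i\,u\,\bar u$ and
$i\,u\,j\,\bar u$ in which $u$ does not contain $i$. These are the two
palindromic patterns of \cite{andrieu}.

\begin{rem}
The classification is unchanged if $\Pi_j$ is required to update only the
$j$th coordinate of a product space. Given a counterexample on
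$\mathbb Z/q\mathbb Z$, take the uniform law on $(\mathbb Z/q\mathbb Z)^k$
and let the $j$th update change $x_j$ so that $x_1+\dots+x_k$ moves
according to $\Pi_j$. This preserves reversibility, positivity, Peskun's
order and the asymptotic variance of every function of the sum.
\end{rem}

One might hope to choose a reflection positive scan that retains the
advantages of a cycle. The next result, proved in the appendix, shows how
little is possible. A reversible kernel is called \emph{positive} if
$\Pi\succeq0$; Gibbs updates are positive. Let $\nu^\circ$ be the Markov
scan that picks each label uniformly among the $k-1$ labels different from
the previous one. It is reversible, and for $k=2$ it is the alternation.
For a permutation $\sigma$ let $\nu^\sigma$ be the law of
$(\sigma(J_t))_t$.

\begin{thm}\label{thm:best}
Let $\nu$ be reflection positive at every label, with $\nu(i)=1/k$ for all
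$i$. For positive kernels, $f\in L^2_0$ and $\lambda\in(0,1)$,
\[
\frac1{k!}\sum_\sigma\var_\lambda(f,\Pf,\nu^\sigma)\ge
\var_\lambda(f,\Pf,\nu^\circ).
\]
For Gibbs updates,
$\lim_{\lambda\uparrow1}\var_\lambda(f,\Pf,\nu^\circ)-\|f\|^2
=(1-1/k)\bigl(\var(f,\rand)-\|f\|^2\bigr)$.
\end{thm}

Restoring Peskun's order through the scan thus leaves at best the factor
$1-1/k$, whereas restoring it through the estimator gives the factor $1/2$
of \eqref{eq:half}. We finally determine how far the order can fail if one
keeps both the cycle and the ergodic average.

\begin{thm}\label{thm:sharp}
Let $\Pf$ and $\check\Pf$ satisfy \eqref{eq:A}, with
$0\preceq\Pi_i\preceq\check\Pi_i$ for all $i$. For every $f\in L^2_0$,
\[
\var(f,\strat)\le\frac{\var_*(f,\Pf)}{\sin^2(\pi/k)}
\le\frac{\var(f,\check P^{\mathrm{strat}})}{\sin^2(\pi/k)}.
\]
The constant between the two outer terms is optimal for every $k$, even
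for Gibbs updates of a Gaussian target. For $k=2$ positivity is not
needed.
\end{thm}

\begin{proof}
The second inequality follows from Theorem~\ref{thm:finite} and
Lemma~\ref{lem:cycle}. For the first, let $a$ solve \eqref{eq:poisson}
with $\varphi=\bar f$, and set
\[
u_i=(I-\Pi_i)a_i,\qquad s_i=(I+\Pi_i)a_i,\qquad\bar s=\avg s_i,\qquad
r_i=s_i-\bar s.
\]
Then $\avg u_i=f$ and $V:=\var(f,\strat)=\avg\ip{u_i}{s_i}$. Equation
\eqref{eq:poisson} becomes $s_{i+1}-s_i=u_i+u_{i+1}-2f$. For
$1\le m<k$ the discrete Fourier coefficients therefore satisfy
$\hat s_m=-\sqrt{-1}\cot(\pi m/k)\,\hat u_m$. By Parseval's identity,
\[
\avg\ip{r_i}{u_i}=0,\qquad\avg\|r_i\|^2\le\cot^2(\pi/k)\avg\|u_i\|^2.
\]
In particular $V=\ip f{\bar s}$. Positivity gives $0\preceq K_i\preceq I$.
Since $K_is_i=u_i$, we have $\|u_i\|^2\le\ip{u_i}{s_i}$ and
\[
\avg\ip{\bar s}{K_i\bar s}=V+\avg\ip{r_i}{K_ir_i}
\le\bigl(1+\cot^2(\pi/k)\bigr)V.
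\]
If $\avg(I-\Pi_i)b_i=f$, the Cauchy--Schwarz inequality yields
\[
V=\avg\ip{(I+\Pi_i)b_i}{K_i\bar s}
\le\bigl(\avg D_i(b_i)\bigr)^{1/2}\,\frac{V^{1/2}}{\sin(\pi/k)},
\]
and we conclude by \eqref{eq:star}. When $k=2$ we have $r_i=0$, so
$V=\avg\ip{b_i}{(I-\Pi_i^2)a_i}$, and the same bound follows without
positivity.

Optimality is trivial for $k=2$. For $k\ge3$ take the standard Gaussian
target on $\mathbb R^3$ and identify linear functions with vectors. Let
$f$ be a unit vector, and let $\omega_1,\dots,\omega_k$ be unit vectors in
$f^\perp$, each obtained from the last by the rotation $O$ of angle
$2\pi/k$. (Equally spaced projections are a known source of slow cycles
\cite{rr,gm}.) For $\theta\in(0,\pi/2)$ put
\[
y_i=\cos\theta\,f+\sin\theta\,\omega_i,\qquad
z_i=\sin\theta\,f-\cos\theta\,\omega_i.
\]
Let $\Pi_i$ resample the component of the state in the plane $y_i^\perp$.
Let $\check\Pi_i$ resample only its component along $z_i\in y_i^\perp$.
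These are nested conditional expectations, so
$0\preceq\Pi_i\preceq\check\Pi_i$. On linear functions they act as
$y_iy_i^\top$ and $I-z_iz_i^\top$. In each family the ranges have trivial
intersection, so the product has norm less than one. The kernels act on
higher Hermite polynomials by tensor powers, and \eqref{eq:A} follows.

For $\Pf$ the autocovariance at lag $m\ge1$ is $\rho^{m-1}\cos^2\theta$,
where $\rho=y_i^\top y_{i+1}=1-2\sin^2\theta\sin^2(\pi/k)$. Hence
\[
\var(f,\strat)=1+\frac{\cot^2\theta}{\sin^2(\pi/k)}.
\]
For $\check\Pf$, since $I-O$ is invertible on $f^\perp$, there are
$b_i\in f^\perp$ with $b_{i+1}=Ob_i$ and
$b_i-b_{i+1}=\cot\theta\,\omega_{i+1}$. The number $z_i^\top b_i$ does not
depend on $i$, so we can choose $c$ such that $a_i=cf+b_i$ satisfies
$z_i^\top a_i=1/\sin\theta$ for all $i$. Then
$(I-\check\Pi_i)a_i=f-\cot\theta\,\omega_i$, so $a$ solves
\eqref{eq:poisson} for $\check\Pf$ and $\bar f$. It follows that
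$\var(f,\check P^{\mathrm{strat}})=1+\cot^2\theta$. The ratio of the two
variances tends to $1/\sin^2(\pi/k)$ as $\theta\to0$.
\end{proof}

\begin{rem}\label{rem:unbounded}
Without positivity there is no finite constant for any $k\ge3$. Take the
uniform law on $\{-1,1\}$ and $f(x)=x$. For $r\in(0,1)$ let
$\Pi_1f=\Pi_2f=-rf$, and $\Pi_if=rf$ for $i\ge3$. Averaged over the phase,
the autocovariance at lag $m$ is $r^mc(m)$, where $c$ is periodic with
mean $(1-2/k)^2>0$. Thus $\var(f,\strat)\to\infty$ as $r\to1$, while
$\var(f,\rand)$ stays bounded. Replacing $\Pi_1$ by an independent draw,
which is worse in Peskun's sense, brings the variance of the cycle down to
at most $2k-1$.
\end{rem}

\section{Conclusions and perspectives}

With an efficient estimator, only the number of times each kernel is used
matters, and a better kernel never hurts. With the ergodic average, the
second guarantee is equivalent to reflection positivity of the scan, which
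for three or more kernels is incompatible with sweeping. Two questions
remain. Theorem~\ref{thm:adaptive} is asymptotic and uses a generic list
of contrasts; we make no claim about the run length at which
\eqref{eq:est} becomes useful, and one would like short lists of contrasts
that recover most of the gain in high dimensional models. Also,
Theorem~\ref{thm:finite} needs no ergodicity at all, and we do not know
how far \eqref{eq:A} can be weakened while its bound remains attainable
from the output alone.

\appendix
\section{Appendix}

\begin{proof}[Proof of the convergence in Theorem~\ref{thm:adaptive}]
Constants may now depend on $f$ as well as $\Pf$. Write
$\Gamma(\cdot,\cdot)$ for the bilinear form associated with $\Gamma$, and
put $G=(\Gamma(\psi^p,\psi^q))_{1\le p,q\le d}$ and
$\gamma=(\Gamma(\bar f,\psi^q))_{1\le q\le d}$. The deterministic vector
$\beta^M=(G+d^{-1}I)^{-1}\gamma$ minimises
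\[
\Gamma\Bigl(\bar f-\sum_{q=1}^d\beta_q\psi^q\Bigr)+d^{-1}|\beta|^2 .
\]
Let $\varphi^M=\bar f-\sum_q\beta^M_q\psi^q$. Comparison with $\beta=0$
gives $|\beta^M|=O(\sqrt d)$, and so $\|\varphi^M\|=O(d)$.

We first treat $S_M(\varphi^M)$. After centring, the contrasts span a
dense subspace of $\{\psi\in(L^2_0)^k:\sum_i\psi_i=0\}$, and $\Gamma$ is
continuous. Comparison with a fixed finitely supported $\beta$ therefore
shows that $\Gamma(\varphi^M)\to\var_*:=\var_*(f,\Pf)$. Fix $\eta>0$ and
$\varphi$ with $\avg\varphi_i=f$ and $\Gamma(\varphi)\le\var_*+\eta$. The
midpoint of $\varphi$ and $\varphi^M$ is admissible in \eqref{eq:star}, so
the parallelogram identity gives
\[
\Gamma(\varphi^M-\varphi)\le2\Gamma(\varphi^M)+2\Gamma(\varphi)-4\var_*
\le2\eta+o(1).
\]
By \eqref{eq:decomp}, the $L^2$ norm of $\sqrt M\,S_M(\varphi^M-\varphi)$
is at most
$\Gamma(\varphi^M-\varphi)^{1/2}+O(d/\sqrt M)\le\sqrt{2\eta}+o(1)$.
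Applying Lemma~\ref{lem:cycle} to $\varphi$ and letting $\eta\to0$, we
obtain $\sqrt M(S_M(\varphi^M)-\pi(f))\Rightarrow N(0,\var_*)$.

It remains to replace $\beta^M$ by $\hat\beta$. Fix $p\ge0$ and $q\ge1$,
and let $\xi_b=\ell^{-1}\Sigma_b^p\Sigma_b^q$. The following bounds are
uniform in $p$ and $q$. Since $\E\Sigma^q_b=0$, \eqref{eq:decomp} gives
$\E\xi_b=\Gamma(\psi^p,\psi^q)+O(\ell^{-1/2})$. Since
$|\Sigma^q_b|\le\ell$, we have $\E\xi_b^2=O(\ell^2)$. By the Markov
property, for $m\ge1$,
\[
|\mathrm{cov}(\xi_b,\xi_{b+m})|\le
\|R^{(m-1)\ell/k}\|_{L^2_0}\,\var(\xi_1),
\]
and by \eqref{eq:A} the sum of these norms over $m$ is bounded uniformly
in $\ell$. Therefore
\[
\bigl(\E|\hat\Gamma_{pq}-\Gamma(\psi^p,\psi^q)|^2\bigr)^{1/2}
=O(\ell^{-1/2}+\ell N^{-1/2})=O(M^{-1/8}).
\]
The matrix $\hat G$ is positive semidefinite, so $(\hat G+d^{-1}I)^{-1}$
has norm at most $d$, and
\[
\hat\beta-\beta^M=(\hat G+d^{-1}I)^{-1}
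\bigl\{\hat\gamma-\gamma-(\hat G-G)\beta^M\bigr\}
=O_{\mathbb P}(d^{5/2}M^{-1/8}).
\]
By \eqref{eq:decomp} the vector $(\sqrt M\,S_M(\psi^q))_{1\le q\le d}$ has
norm $O_{\mathbb P}(\sqrt d)$. Hence
$\sqrt M(\hat S_M(f)-S_M(\varphi^M))=O_{\mathbb P}(d^3M^{-1/8})$, which
tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Replacing $\nu$ by $\nu_{\rm s}$ changes neither \eqref{eq:series} nor
\eqref{eq:rp}, so assume $\nu(w)=\nu(\bar w)$. On the vector space spanned
by the nonempty words define
\[
[iu,jv]=\mathbf 1\{i=j\}\,\nu(\bar u\,i\,v),\qquad
Tw=\sum_jjw,\qquad\Omega=\sum_jj.
\]
The form $[\cdot,\cdot]$ is symmetric and nonnegative; denote its seminorm
by $|\cdot|$. The map $E_i$ that keeps the words beginning with $i$ and
kills the others is an orthogonal projection. The map $T$ is symmetric,
because $[w',Tw]=\nu(\bar w'w)$. Each $[T^mw',T^mw]$ is a probability, so
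$\sup_m|T^m\xi|<\infty$ for every $\xi$. Iterating
$|T^m\xi|^2\le|\xi|\,|T^{2m}\xi|$ then gives $|T\xi|\le|\xi|$. Thus $T$
extends to a self-adjoint contraction of the Hilbert space $\mathcal H$
obtained by removing null vectors and completing.

On $L^2_0\otimes\mathcal H$ put $B=\sum_i\Pi_i^{1/2}\otimes E_i$ and
$F=B(f\otimes\Omega)$, and let $T$ act on the second factor. We have
$E_{w_1}TE_{w_2}\cdots TE_{w_m}\Omega=w$ and $[\Omega,w]=\nu(w)$.
Therefore
\begin{equation}\label{eq:transfer}
\frac{\var_\lambda(f,\Pf,\nu)-\|f\|^2}{2\lambda}
=\ip F{(I-\lambda BTB)^{-1}F}
=\sup_\xi\bigl\{2\ip F\xi-\ip\xi{(I-\lambda BTB)\xi}\bigr\}.
\end{equation}
Restrict the supremum to $\xi=\sum_ig_i\otimes i$. With $Q=(\nu(ij))_{i,j}$,
this bounds \eqref{eq:transfer} below by
\[
\Psi_\lambda(Q)=\sup_g\Bigl\{\avg\bigl(2\ip f{\Pi_i^{1/2}g_i}-\|g_i\|^2\bigr)
+\lambda\sum_{i,j}Q_{ij}\ip{\Pi_i^{1/2}g_i}{\Pi_j^{1/2}g_j}\Bigr\}.
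\]
Equality holds for a reversible Markov scan, because the word $iv$ then
coincides in $\mathcal H$ with $\nu(iv)/\nu(i)$ times the word $i$.

The function $\Psi_\lambda$ is convex, and it is increasing for the
positive semidefinite order. The average of $Q$ over all relabellings is
$(1-t)Q^\circ+tI/k$, where $t=\sum_i\nu(ii)$ and
$Q^\circ=(\mathbf 1\mathbf 1^\top-I)/(k(k-1))$ is the matrix of
$\nu^\circ$. Since $I/k\succeq Q^\circ$, the first claim follows.

By the spectral theorem, the limit of \eqref{eq:transfer} as
$\lambda\uparrow1$ is the same supremum with $\lambda=1$, possibly
infinite. For Gibbs updates we may take $g_i$ in the range of $\Pi_i$.
With $\bar g=\avg g_i$,
\[
\Psi_1(Q^\circ)=\sup_g\Bigl\{2\ip f{\bar g}
-\frac k{k-1}\bigl(\avg\|g_i\|^2-\|\bar g\|^2\bigr)\Bigr\}.
\]
For the random scan the formula is the same without the factor $k/(k-1)$.
Rescaling $g$ gives the second claim.
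\end{proof}

\end{document}
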